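# The Exact Worst-Case Fraction of Stein's Exponent Retained by Memoryless Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider distributed binary hypothesis testing in which each observation is quantized separately and the time-averaged entropy of the messages under the null hypothesis is at most $R$ nats. For every $R>0$, we determine the largest fraction $\rho(R)$ of Stein's exponent $D(P\|Q)$ that is achievable for all pairs $(P,Q)$ of finite divergence. The quantizers may depend on the pair and may be time-shared. The answer is the parametric curve
$$\rho=\frac{1-e^{-\Delta}}{\Delta},\qquad R=\frac{\pi^2/6-\mathrm{Li}_2(e^{-\Delta})}{\Delta},\qquad \Delta>0.$$
In particular, one bit per sample always retains more than 40% of the exponent. The loss never exceeds $\frac e2e^{-R}D(P\|Q)$, and the constant $e/2$ is best possible. At a fixed rate, the worst-case exponent among pairs of divergence $d$ is $\rho(R)(d+\log d)+O(1)$ as $d\to\infty$.

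## I. INTRODUCTION

The links of a sensor network are often dimensioned before the statistics of the sensors are known. A vehicle's data bus, for instance, is fixed at manufacture, while its sensors are calibrated or replaced later. Each sensor can adapt its quantizer to its own statistics, but it cannot change its bit budget. It is then natural to ask how much detection performance a given budget guarantees, whatever the statistics turn out to be.

Hypothesis testing under rate constraints goes back to Ahlswede and Csiszár [1]. We use the model of İnan, Kayaalp, Sayed and Telatar [2], [3], in which quantization is memoryless and the average rate is constrained only under the null hypothesis. They characterize the best type-II error exponent $\theta^*(R)$ through a non-convex optimization and bound it from above by a rate-distortion function. They also show that lattice quantization comes close to this bound at high rates. That guarantee depends on the differential entropy and the smoothness of the density of the log-likelihood ratio (LLR), so it is not uniform over the hypotheses.

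Worst-case guarantees have been studied for quantizers with a fixed number $N$ of levels, under the name of reverse data processing inequalities. Bhatt, Nazer, Ordentlich and Polyanskiy [4] treat mutual information. Pensia, Jog and Loh [5] and Kazemi, Pensia and Jog [6] treat classes of $f$-divergences that include the squared Hellinger distance. If this distance has a small value $\beta$, the worst-case fraction retained is of order $\min\{1,N/\log(1/\beta)\}$ [5]. These results are tight up to constant factors, and the fraction they guarantee degenerates for every fixed $N$.

This work shows that, in the model of [2], every positive rate guarantees a positive fraction of Stein's exponent, and that this fraction can be computed exactly. Specifically, (i) we determine the fraction at every rate, assuming only that the divergence is finite; (ii) we construct asymptotically least favorable pairs and obtain the second-order term for large divergence; and (iii) we show that the rate-distortion bound of [2] has a different worst case, $1-e^{-R}$. To our knowledge, the worst case of $\theta^*$ has not been studied before.

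*Notation:* Logarithms are natural. Expectations and entropies involving the observation are taken under $P$. We write $h_b$ for the binary entropy function, $\Gamma$ and $\psi$ for the gamma and digamma functions, $\gamma$ for Euler's constant, and $\mathrm{Li}_2(x)=\sum_{n\ge1}x^n/n^2$. Integrals without limits are over $(0,1)$.

## II. PROBLEM FORMULATION

A node observes i.i.d. data with law $P$ under $\mathcal H_0$ and law $Q$ under $\mathcal H_1$. Throughout, $D:=D(P\|Q)<\infty$. The LLR $L=\log\frac{dP}{dQ}$ then satisfies $E[L]=D$ and $E[e^{-L}]\le1$.

At time $t$ the node sends a score $S_t=f_t(L_t)$, where $f_t$ takes finitely many values. The scores must satisfy $\frac1t\sum_{j\le t}H(S_j)\le R$ for all $t$. The fusion center compares their average with a threshold. Let $\theta^*(R)$ be the best type-II error exponent with vanishing type-I error. By [2, Theorem 1], $\theta^*$ is the upper concave envelope of
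$$\theta_1(R):=\sup\big\{E[S]-\log E[e^{S-L}]:\ S=f(L)\text{ finite-valued},\ H(S)\le R\big\}.\tag{1}$$
We use only this characterization. Without a rate constraint the best exponent is $D$, by Stein's lemma. Our aim is to find the infimum of $\theta^*(R)/D$ over all pairs with $0<D<\infty$.

**Definition 1.** The function $\rho:(0,\infty)\to(0,1)$ is given parametrically by
$$\rho=\frac1\Delta\int_0^\Delta e^{-x}\,dx,\qquad R=\frac1\Delta\int_0^\Delta\log\frac1{1-e^{-x}}\,dx,\qquad\Delta>0.\tag{2}$$

As $\Delta$ increases, $R$ decreases strictly from $\infty$ to $0$, and $\rho$ decreases strictly from $1$ to $0$. Hence $\rho(R)$ is well defined and strictly increasing. Termwise integration gives the form in the abstract. From now on, $R$, $\Delta$ and $\rho$ are related by (2), and we write
$$r:=e^{-\Delta},\qquad \varepsilon:=1-\rho.$$

## III. THE WORST-CASE TRADEOFF

**Theorem 1.** *Let $R>0$.*

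*(i) For every pair with $D(P\|Q)<\infty$,*
$$\theta^*(R)\ge\rho(R)\,D(P\|Q).\tag{3}$$

*(ii) As $d\to\infty$ with $R$ fixed,*
$$\inf_{(P,Q):\,D(P\|Q)=d}\theta^*(R)=\rho(R)(d+\log d)+O(1).\tag{4}$$
*In particular, $\rho(R)$ is the largest constant for which (3) holds.*

Some rounded values follow.

| Rate (bits per sample) | 1 | 2 | 4 | 8 |
|---|---|---|---|---|
| Guaranteed fraction $\rho$ | 0.403 | 0.680 | 0.916 | 0.995 |

**Corollary 1.** *For every $R>0$ and every pair with $D<\infty$,*
$$D-\theta^*(R)\le\tfrac e2e^{-R}D,$$
*and $e/2$ cannot be replaced by a smaller constant. Moreover, $\rho(R)/R\to6/\pi^2$ as $R\to0$.*

*Proof:* The function $y(x)=1-e^{-x}$ has arithmetic mean $\varepsilon$ and geometric mean $e^{-R}$ on $[0,\Delta]$. The bound $\varepsilon\le\frac e2e^{-R}$ is therefore a case of Favard's inequality [7], whose proof we recall. The line $\ell(x)=2\varepsilon x/\Delta$ also has mean $\varepsilon$, and $\ell-y$ changes sign once, from negative to positive. Since $1/y$ decreases,
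$$\int_0^\Delta\log(\ell/y)\le\int_0^\Delta(\ell-y)/y\le0.$$
This says that $R\le\log\frac e{2\varepsilon}$.

For the other direction, $\sinh u\le ue^{u^2/6}$ gives $-\log y(x)\ge-\log x+x/2-x^2/24$. Thus $R\ge1-\log\Delta+\Delta/4-\Delta^2/72$. Also $\varepsilon=\frac\Delta2\int2(1-x)e^{-\Delta x}dx$, so Jensen's inequality gives $\frac\Delta2e^{-\Delta/3}\le\varepsilon\le\frac\Delta2$. Consequently,
$$R\ge\log\frac e{2\varepsilon}-\frac\Delta{10}\qquad\text{for }\Delta\le1.\tag{5}$$
Hence $\varepsilon e^R\to e/2$ as $R\to\infty$, and the first two claims follow from Theorem 1. The last follows from $R/\rho=(\pi^2/6-\mathrm{Li}_2(r))/(1-r)$. ∎

### A. A Lagrangian formulation

Let $Y$ be a discrete random variable of finite entropy, jointly distributed with $L$. For each value $y$ of positive probability, put $p_y=\Pr(Y=y)$ and $q_y=E[e^{-L}\mathbb 1\{Y=y\}]$. For $\mu>0$ define
$$G(Y):=\sum_yp_y\log\frac{p_y}{q_y},\qquad\Phi(\mu):=\sup_Y\,[G(Y)-\mu H(Y)].\tag{6}$$
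The term indexed by $y$ lies between $p_y-q_y$ and $E[L\mathbb 1\{Y=y\}]$. So the series converges absolutely and $G(Y)\le D$. A constant $Y$ shows that $\Phi\ge0$. For every integrable $V=v_Y$, Jensen's inequality gives
$$G(Y)\ge E[V]-\log E[e^{V-L}]\ge E[V+1-e^{V-L}],\tag{7}$$
with equality throughout when $v_y=\log(p_y/q_y)$.

**Lemma 1.** *The supremum in (6) is unchanged if $Y$ is restricted to finite-valued functions of $L$ whose level sets are intervals. Moreover, for $R>0$,*
$$\theta^*(R)=\inf_{\mu>0}\,[\Phi(\mu)+\mu R].\tag{8}$$

*Proof:* See Appendix A. ∎

Theorem 1(i) is therefore equivalent to
$$\Phi(\mu)\ge\rho D-\mu R\qquad\text{for all }\mu>0.\tag{9}$$

## IV. ACHIEVABILITY

We prove (9) by quantizing a $p$-value when $\mu$ is large, and by quantizing the LLR on a lattice when $\mu$ is small.

### A. Geometric partitions

A partition is a finite sequence $1=s_0>s_1>\dots>s_{n+1}=0$, with cell lengths $p_i=s_i-s_{i+1}$. Given $\tau:(0,1]\to[0,\infty)$ and $\nu>0$, its *value* is
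$$\sum_{i=0}^np_i\,[\tau(s_i)+\nu\log p_i].\tag{10}$$
Let $\Psi_\nu(\tau)$ be the supremum of the values of all partitions.

The next lemma is an entropy-constrained counterpart of the reverse Markov inequality in [5]. It uses a geometric sequence with a random offset, a device familiar from online bidding [8].

**Lemma 2.** *Let $T$ be uniform on $(0,\Delta)$, and consider the infinite sequence $s_0=1$, $s_i=r^{i-1}e^{-T}$ for $i\ge1$. For measurable $\tau\ge0$,*
$$E\sum_{i\ge1}p_i\tau(s_i)=\rho\int\tau,\qquad E\sum_{i\ge0}p_i\log\frac1{p_i}=R.\tag{11}$$
*Consequently, $\Psi_\nu(\tau)\ge\rho\int\tau-\nu R$.*

*Proof:* For $i\ge1$ we have $p_i=(1-r)s_i$, and $-\log s_i$ is uniform on $((i-1)\Delta,i\Delta)$. The first expectation is thus $\frac{1-r}\Delta\int_0^\infty e^{-x}\tau(e^{-x})\,dx=\rho\int\tau$.

The entropy of $(p_i)$ is $h_b(e^{-T})+e^{-T}h_b(r)/(1-r)$, whose mean is
$$\frac1\Delta\Big[\int_0^\Delta h_b(e^{-x})\,dx+h_b(e^{-\Delta})\Big].$$
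The bracket vanishes at $\Delta=0$, and its derivative in $\Delta$ is $h_b(r)-rh_b'(r)=-\log(1-r)$. It therefore equals $\Delta R$.

Finally, discarding the points after $s_n$ does not increase the entropy and leaves a $\tau$-sum of at least $\sum_{i=1}^np_i\tau(s_i)$. Let $n\to\infty$. ∎

### B. Steepening

Let $g(s):=h_b(s)/s$. Then $g(1)=0$, $g(0+)=\infty$, and
$$g'(s)=\frac{\log(1-s)}{s^2}<0,\qquad\int\log|g'|=2-\gamma.$$
The next lemma shows that any continuous $\tau$ can be raised, without changing $\Psi_\nu$, until it decreases at least as steeply as $\nu g$. This step is what allows (3) to hold with no additive loss.

**Lemma 3.** *Let $\tau\ge0$ be continuous on $(0,1]$, and put*
$$m(s):=\max_{s\le\sigma\le1}[\tau(\sigma)-\nu g(\sigma)],\qquad\tilde\tau:=m+\nu g.$$
*Then $\tilde\tau\ge\tau$ and $\Psi_\nu(\tilde\tau)=\Psi_\nu(\tau)$.*

*Proof:* Clearly $\tilde\tau\ge\tau$. Call $s$ a contact point if $\tilde\tau(s)=\tau(s)$, and note that $1$ is one. Take a partition with a positive point $s$ that is not a contact point. We show that $s$ can be deleted, or moved to a contact point, without decreasing the value for $\tilde\tau$. After finitely many such steps the values for $\tilde\tau$ and $\tau$ agree, which proves the lemma.

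Let $a<s<b$ be the neighbors of $s$. Compared with having no point between $a$ and $b$, a point at $x\in(a,b)$ adds $(x-a)K(x)$ to the value, where
$$K(x):=\tilde\tau(x)-\tilde\tau(b)-\nu g\Big(\frac{x-a}{b-a}\Big).$$
If $K(s)\le0$, delete $s$.

Otherwise, let $\sigma>s$ attain the maximum that defines $m(s)$. Then $\sigma$ is a contact point and $m$ is constant on $[s,\sigma]$. For $s<x<\min\{\sigma,b\}$ we therefore have
$$K'(x)=\nu\,[\Lambda(x-a,b-x)-\Lambda(x,1-x)],$$
where
$$\Lambda(A,B):=\frac{A+B}{A^2}\log\Big(1+\frac AB\Big)=\frac1A+\int_0^1\frac{1-u}{B+uA}\,du.$$
Since $\Lambda$ decreases in both arguments, $K'\ge0$ on this interval. As $K$ is continuous and $K(s)>0=K(b)$, we must have $\sigma<b$. Moving $s$ to $\sigma$ then increases $(x-a)K(x)$. ∎

**Proposition 1.** *For all $\mu>0$ and $R>0$,*
$$\Phi(\mu)\ge\rho D-\mu R+\big[\rho\,(\log(1+\mu)+2-\gamma)-R\big].\tag{12}$$

*Proof:* Realize $e^{-L}$ as $w(\xi)$, where $\xi$ is uniform on $(0,1)$ and $w>0$ is nondecreasing. Put
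$$q(s):=\int_0^sw,\qquad\tau:=-\log q\ge0,\qquad\nu:=1+\mu.$$
Here $q(\xi)$ is the $p$-value of the observation with respect to $Q$.

Given a partition, let $Y$ be the index of the cell containing $\xi$. Then $q_i=q(s_i)-q(s_{i+1})\le q(s_i)$, so $G(Y)-\mu H(Y)$ is at least the value (10). By Lemmas 3 and 2,
$$\Phi(\mu)\ge\Psi_\nu(\tau)=\Psi_\nu(\tilde\tau)\ge\rho\int\tilde\tau-\nu R.\tag{13}$$
In particular, $\tilde\tau$ is integrable.

Let $\tilde w:=\nu|g'|e^{-\tilde\tau}$. Since $m$ is nonincreasing,
$$\int_0^s\tilde w\le e^{-m(s)}\int_0^s\nu|g'|e^{-\nu g}=e^{-\tilde\tau(s)}\le\int_0^sw .$$
Every superlevel set of $1/w$ is an interval starting at $0$. Integrating the last inequality over the levels gives $\int\tilde w/w\le\int w/w=1$, and hence $\int\log(\tilde w/w)\le0$. Therefore
$$D=-\int\log w\le-\int\log\tilde w=\int\tilde\tau-\log\nu-(2-\gamma).$$
Substituting this into (13) gives (12). ∎

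### C. Lattice quantization

The bracket in (12) is negative for small $\mu$. In that range we use a dithered lattice, as in [9], [10]. Define
$$k(u):=u+e^{-u}-1,\qquad C(\alpha):=\log\Gamma(\alpha)+\alpha-\alpha\log\alpha,\qquad\delta_c:=\log\frac{\sinh(c/2)}{c/2}.$$
Then $\pi_\alpha:=e^{-\alpha k-C(\alpha)}$ is the density of $-\log(X/\alpha)$ for $X\sim\mathrm{Gamma}(\alpha,1)$. We also write
$$C(\alpha)=\omega(\alpha)-\log\alpha=\tfrac12\log\tfrac{2\pi}\alpha+J(\alpha),\tag{14}$$
where $\omega(\alpha)=\log\Gamma(1+\alpha)+\alpha\log(e/\alpha)$ and $J$ is the remainder in Stirling's formula, so that $J(\alpha)\le\frac1{12\alpha}$. The standard bounds $\frac1{2\alpha}<\log\alpha-\psi(\alpha)<\frac1\alpha$ show that $\omega$ increases and $J$ decreases.

**Proposition 2.** *For $\mu>0$ and $0<\eta<1$,*
$$\Phi(\mu)\ge(1-\eta)D-\mu M(\mu,\eta),\qquad M(\mu,\eta):=\inf_{c>0}\Big[\frac{(1+\eta)\delta_c}\mu-\log c\Big]+C\Big(\frac\eta\mu\Big).\tag{15}$$

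*Proof:* Let $T$ be uniform on $(0,c)$ and independent of $L$. Let $V$ be the point of $c\mathbb Z+T$ nearest to $L$. Then $Z=V-L$ is uniform on $(-c/2,c/2)$ and independent of $L$, and $E[e^{\pm Z}]=e^{\delta_c}$. For each fixed $T$, the variable $V$ is discrete. By (7) and Jensen's inequality, $G(V)$ averaged over $T$ is at least $D-\delta_c$.

Put $\alpha=\eta/\mu$ and $N_T=\sum_{v\in c\mathbb Z+T}c\,\pi_\alpha(v+\delta_c)$, so that $E[N_T]=1$. Bounding entropy by cross-entropy,
$$H(V|T)\le-E\log[c\,\pi_\alpha(V+\delta_c)]+E\log N_T\le\alpha(D+\delta_c)+C(\alpha)-\log c.$$
The last step uses $E[k(V+\delta_c)]=D+\delta_c+E[e^{-L}]-1$. Averaging $G(V)-\mu H(V)$ over $T$ gives (15). ∎

**Lemma 4.** *For every $\mu>0$ and $R>0$, either the bracket in (12) is nonnegative, or there is an $\eta\in(0,\varepsilon]$ with*
$$\frac{M(\mu,\eta)}{1-\eta}\le\frac R\rho.$$

*Proof:* See Appendix B. ∎

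*Proof of Theorem 1(i):* In the first case of Lemma 4, (9) follows from (12). In the second, $\Phi\ge0$ and $\rho\le1-\eta$, so (15) gives
$$\Phi(\mu)\ge\frac\rho{1-\eta}\Phi(\mu)\ge\rho D-\mu R.\qquad∎$$

## V. LEAST FAVORABLE HYPOTHESES

Fix $R$. We look for a function $\tau$ for which the geometric partitions of Lemma 2 are optimal for every offset at once. This leads to a delay differential equation.

Define a continuous function $\varphi$ on $(0,1)$ by $\varphi(a)=1+\log(1-a)$ for $r\le a<1$ and
$$(1-r)\,a\,\varphi'(a)=\varphi(a/r)-\varphi(a)+1-r,\qquad0<a<r.\tag{16}$$
This is a linear equation, solved successively on $[r^2,r]$, $[r^3,r^2]$, and so on. The only singularity of the forcing term is an integrable logarithmic one at $a=r$. Thus $\varphi$ is $C^1$ on $(0,r)$, and $\varphi'(a)\to-\infty$ as $a\uparrow r$.

Write $\bar\varphi(a,b)$ for the mean of $\varphi$ over $(a,b)$, and set
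$$\tau(b):=\varphi(rb)-1-\log((1-r)b),\qquad0<b\le1.$$

**Lemma 5.** *The functions $\varphi$ and $\tau$ are strictly decreasing and integrable, with $\tau(1)=0$ and $\tau(0+)=\infty$. Moreover,*
$$\tau(b)+\log(b-a)\le\bar\varphi(a,b)\qquad(0\le a<b\le1),\tag{17}$$
*and $\int\varphi=\rho\int\tau-R$.*

*Proof:* We first claim that
$$\varphi(a)=1+\bar\varphi(a,\min\{1,a/r\}),\qquad0<a<1.\tag{18}$$
For $a\ge r$ this is a direct integration. For $a\le r$, the function $\frac{1-r}ra(\varphi(a)-1)-\int_a^{a/r}\varphi$ vanishes at $a=r$ and has zero derivative by (16). This proves (18).

Suppose $\varphi'$ has a zero in $(0,r)$, and let $a$ be the largest one. Then $\varphi$ decreases on $[a,1)$, so (18) gives $\varphi(a/r)\le\varphi(a)-1$. The right side of (16) is then at most $-r$, a contradiction. Hence $\varphi$ is strictly decreasing.

For $a\le r$, let $a'=\frac{1+r}{2r}a$ be the midpoint of $(a,a/r)$. By (18) and monotonicity, $\varphi(a)-1\le\frac12(\varphi(a)+\varphi(a'))$, that is, $\varphi(a)\le2+\varphi(a')$. Iterating gives $\varphi(a)=O(\log(1/a))$ as $a\to0$, so $\varphi$ is integrable. The stated properties of $\tau$ follow from its definition.

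Now fix $b$. By (18),
$$\frac{\partial}{\partial a}\big[\bar\varphi(a,b)-\log(b-a)\big]=\frac{\bar\varphi(a,b)-\bar\varphi(a,\min\{1,a/r\})}{b-a}.$$
Since $\varphi$ decreases, this is nonpositive for $a<rb$ and nonnegative for $a>rb$. The minimum is thus attained at $a=rb$, where the bracket equals $\tau(b)$ by (18). This proves (17), the case $a=0$ following by continuity.

Equality holds in (17) when $a=rb$, and also when $b=1$ and $a\ge r$. So it holds on every cell of every sequence in Lemma 2, and each such sequence satisfies $\sum_ip_i[\tau(s_i)+\log p_i]=\int\varphi$. Taking expectations, and using (11) and $\tau(1)=0$, gives $\int\varphi=\rho\int\tau-R$. ∎

*Proof of Theorem 1(ii):* For the upper bound, let $\nu\ge1$. Let $P$ be uniform on $(0,1)$, and let $Q_\nu$ have distribution function
$$q(s)=e^{-\nu\tau(s)}.$$
Put $z(s):=\varphi(rs)-\varphi(s)$. By (18) and monotonicity, $z\ge1$. By (16), $-\tau'(s)=z(s)/((1-r)s)$.

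The density $w=q'$ is therefore continuous and proportional to $s^{\nu-1}e^{-\nu\varphi(rs)}z(s)$. For $s\ne r$,
$$(\log w)'(s)=\frac{\nu-1}s-r\varphi'(rs)\Big(\nu-\frac1{z(s)}\Big)-\frac{\varphi'(s)}{z(s)}>0.$$
So $q$ is convex, and $L=-\log w$ is strictly decreasing in the observation.

By Lemma 1, $\Phi$ can be computed over partitions of $(0,1)$ into intervals. On a cell $(a,b]$, convexity and $q(0)=0$ give
$$q(b)-q(a)\ge\frac{b-a}b\,q(b)\ge(b-a)\,e^{-\nu\tau(b)}.$$
The cell thus contributes at most $\nu(b-a)[\tau(b)+\log(b-a)]$ to $G(Y)-\nu H(Y)$. Summing (17) over the cells yields $\Phi(\nu)\le\nu\int\varphi$. By (8) and Lemma 5,
$$\theta^*(R)\le\nu\rho\int\tau.\tag{19}$$

On the other hand,
$$D(P\|Q_\nu)=\nu\int\tau-\log\nu-\kappa,\qquad\kappa:=\int\log|\tau'|.$$
The constant $\kappa$ is finite because $0\le\log z\le z$ and $z$ is integrable. For every large $d$ there is thus a $\nu\sim d/\int\tau$ with $D(P\|Q_\nu)=d$. For this $\nu$, (19) reads
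$$\theta^*(R)\le\rho\,(d+\log\nu+\kappa)=\rho\,(d+\log d)+O(1).$$

For the lower bound, take any pair with $D=d$, and put $c_R:=(\rho(2R)-\rho(R))/(2R)>0$. If $\mu\ge c_Rd$, then (12) gives
$$\Phi(\mu)+\mu R\ge\rho(R)(d+\log(c_Rd))-R.$$
If $\mu<c_Rd$, then (9) at rate $2R$ gives
$$\Phi(\mu)+\mu R\ge\tfrac12(\rho(R)+\rho(2R))\,d,$$
which exceeds $\rho(R)(d+\log d)$ for large $d$. By (8), this proves (4). ∎

## VI. COMPARISON WITH THE RATE-DISTORTION BOUND

The upper bound on $\theta^*$ in [2] is the concave, nondecreasing function
$$\theta_U(R):=\sup\{E[V]-\log E[e^{V-L}]:\ I(L;V)\le R\}.$$
Its objective equals $D-\min_{v\in\mathbb R}E[k(L-V-v)]$. The distortion $k$ is the Itakura–Saito distortion in logarithmic coordinates, for which rate-distortion bounds were studied in [11].

**Proposition 3.** *For $R>0$, the infimum of $\theta_U(R)/D$ over pairs with $0<D<\infty$ equals $1-e^{-R}$.*

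*Proof:* Let $\beta>0$ and $\alpha=\beta e^{-R}$. A $\mathrm{Gamma}(\alpha,1)$ variable is the product of independent $\mathrm{Gamma}(\beta,1)$ and $\mathrm{Beta}(\alpha,\beta-\alpha)$ variables. Hence $\pi_\alpha=\pi_\beta*\lambda$ for some probability measure $\lambda$.

Given $L=u$, draw $V$ from $\pi_\beta(u-v)\lambda(dv)/\pi_\alpha(u)$. Then $I(L;V)\le E\log[\pi_\beta(L-V)/\pi_\alpha(L)]$. Since $E[k(L)]\le D$ and $\omega$ increases, (14) gives
$$I(L;V)+\beta E[k(L-V)]\le\alpha D+C(\alpha)-C(\beta)\le\alpha D+R.$$
Thus $\sup_{R'}[\theta_U(R')-R'/\beta]+R/\beta\ge(1-e^{-R})D$ for every $\beta>0$. Concavity yields $\theta_U(R)\ge(1-e^{-R})D$.

For the converse, take $P=\mathrm{Gamma}(\alpha,1)$ and $Q=\mathrm{Gamma}(\alpha+1,1)$. Then $L$ has density $\pi_\alpha$, and $D=\log\alpha-\psi(\alpha)$. We argue as in [2, Lemma 2], with $h$ denoting differential entropy. Every admissible $V$ of finite distortion satisfies
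$$R\ge h(L)-h(L-V)\ge\alpha D+C(\alpha)-\beta E[k(L-V)]-C(\beta).$$
Hence $\beta(D-\theta_U(R))\ge\alpha D+\omega(\alpha)-\omega(\beta)$. As $\alpha\to0$, the right side tends to $1$ and $\beta D\to e^R$. ∎

**Remark 1.** At low rates the worst case of $\theta_U/D$ is asymptotic to $R$, while that of $\theta^*/D$ is asymptotic to $6R/\pi^2$. For the pairs of Section V, with $R$ small and then $\nu$ large, $\theta_U$ therefore overstates the achievable exponent by a factor of at least $\pi^2/6-o(1)$. At high rates, the two worst-case curves are asymptotically $\log_2(e/2)\approx0.443$ bits apart.

## VII. MULTIPLE-NODE CASE

Suppose several nodes have independent observations, finite divergences $D_i$, and rates $R_i$. Their exponents add [2, Section VI]. With $\rho(0):=0$, Theorem 1 and Corollary 1 show that the overall exponent is at least
$$\sum_i\rho(R_i)D_i\ \ge\ \sum_iD_i-\frac e2\sum_iD_ie^{-R_i}.$$
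Under a sum-rate constraint, the last expression is maximized by $R_i=\max\{0,\log(D_i/\zeta)\}$, with $\zeta$ chosen to meet the constraint. This allocation needs only the single number $D_i$ from each node.

## VIII. CONCLUSION AND DISCUSSION

We have shown that an average rate $R$ under the null hypothesis guarantees the fraction $\rho(R)$ of Stein's exponent for every pair of finite divergence, and that no larger fraction can be guaranteed. The worst case is approached by well-separated hypotheses built from the delay equation (16).

Two questions remain open. Our guarantee concerns $\theta^*$ and so allows time-sharing, and we have not determined the worst case of $\theta_1$ when the LLR has a density. Also, (4) locates the worst case at a given divergence only up to a bounded term, and only when that divergence is large.

## APPENDIX A: PROOF OF LEMMA 1

First reduce to finite $Y$ by merging all but its first $n$ values. This does not increase the entropy. If the merged value has probability $p$, it contributes at least $p\log p$ to $G$, and this tends to $0$ as $n\to\infty$.

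For finite $Y$, we apply one step of the algorithm of Chou, Lookabaugh and Gray [12]. Put $v_y=\log(p_y/q_y)$, and let $Y'$ be the first index that maximizes
$$A_y(L):=v_y+1-e^{v_y}e^{-L}+\mu\log p_y.$$
Each $A_y$ is affine in $e^{-L}$, so the level sets of $Y'$ are intervals. By (7) and $H(Y')\le-E\log p_{Y'}$,
$$G(Y')-\mu H(Y')\ge E[A_{Y'}(L)]\ge E[A_Y(L)]=G(Y)-\mu H(Y).$$
This proves the first claim.

Now (7), its equality case, and $H(v_Y)\le H(Y)$ give $\Phi(\mu)=\sup_{R'\ge0}[\theta_1(R')-\mu R']$. Since $\theta_1$ is bounded and nondecreasing, (8) is the dual formula for its upper concave envelope. ∎

## APPENDIX B: PROOF OF LEMMA 4

**Large $\mu$.** The substitution $y=1-e^{-x}$ in (2) gives
$$\frac R\rho=\frac1{1-r}\int_0^{1-r}\frac{\log(1/y)}{1-y}\,dy.$$
The integrand is decreasing, and its integral over $(0,1)$ is $\pi^2/6$. So $R/\rho$ decreases in $\Delta$ and is at least $\pi^2/6$.

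Since $\log(1/y)\le(1-y)/\sqrt y$, the integrand is at most $\log(1/y)+\sqrt y$. For $\Delta\le1$ it follows that
$$\frac R\rho-2+\gamma\le\log\frac1{1-r}+\frac23\sqrt{1-e^{-1}}-1+\gamma\le\log\frac{1.12}{1-r}.$$
At $\Delta=1$ we have $1.12/(1-r)<1.8$. For $\Delta\le1$ we have $1.12/(1-r)\le1.12(1+1/\Delta)\le1+1.25/\Delta$. The bracket in (12) is therefore nonnegative if $\Delta\ge1$ and $\mu\ge0.8$, or if $\Delta\le1$ and $\mu\ge1.25/\Delta$.

Three cases remain. For the first two, use $\delta_c\le c^2/24$ and take $c^2=12\mu/(1+\eta)$ in (15). By (14),
$$M(\mu,\eta)\le\tfrac12\log\tfrac{\pi e}6+\tfrac12\log\big(1+\tfrac1\eta\big)+J(\eta/\mu).\tag{20}$$

**Case 1: $\Delta\ge1$ and $\mu\le0.8$.** Here $\varepsilon\ge1/e$, so we may take $\eta=1/3$. Then $J(\eta/\mu)\le\mu/4\le0.2$, and (20) gives
$$M\le0.177+0.694+0.2<1.09<\tfrac23\cdot\tfrac{\pi^2}6\le(1-\eta)\frac R\rho.$$

In the other two cases $\Delta\le1$, so $\varepsilon\le\min\{1/e,\Delta/2\}$. We take $\eta=\varepsilon$ and must show that $M\le R$.

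**Case 2: $\Delta\le1$ and $\mu\le2$.** By monotonicity of $J$ and $\omega$,
$$J(\varepsilon/\mu)\le J(\varepsilon/2)=\omega(\varepsilon/2)-\tfrac12\log(\pi\varepsilon)\le\omega(0.2)-\tfrac12\log(\pi\varepsilon).$$
Since $\Gamma(1.2)<0.9182$, we have $\omega(0.2)<0.437$. Hence (20) gives
$$M\le\log\frac1\varepsilon+\frac12\log\frac{e+1}6+0.437<\log\frac1\varepsilon+0.198.$$
By (5), $R>\log\frac1\varepsilon+0.206$.

**Case 3: $\Delta\le1$ and $2\le\mu\le1.25/\Delta$.** Take $c=2(1+\mu)$ in (15). Use $\delta_c\le c/2-\log c$, and $\omega(\alpha)\le\alpha\log(e/\alpha)$ for $\alpha=\varepsilon/\mu\le1$. This gives
$$M\le\frac{1+\varepsilon}\mu(1+\mu-\log c)-\log c+\log\frac\mu\varepsilon+\frac\varepsilon\mu\log\frac{e\mu}\varepsilon.$$
Rearranging,
$$\mu\Big(M-\log\frac e{2\varepsilon}\Big)\le\mu\varepsilon-\mu\log\Big(1+\frac1\mu\Big)-\log\frac ce+\varepsilon\log\frac{e^2\mu}{c\,\varepsilon}.$$
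For $\mu\ge2$ and $\varepsilon\le1/e$ we have
$$\mu\log\Big(1+\frac1\mu\Big)\ge2\log\frac32>0.810,\qquad\log\frac ce\ge\log\frac6e>0.791,$$
$$\varepsilon\log\frac{e^2\mu}{c\,\varepsilon}\le\varepsilon\log\frac{e^2}{2\varepsilon}\le\frac{3-\log2}e<0.849.$$
Together with (5) and $\varepsilon\le\Delta/2$, these yield
$$\mu(M-R)\le0.6\,\mu\Delta-0.752<0.\qquad∎$$
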